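# Learning the Canonical Normal Form of a Horn Formula with $O(mn+m^3)$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AFP Algorithm learns a Horn formula with $m$ implications and $n$ variables from $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. We give a deterministic polynomial time algorithm that has the same output and the same bound on equivalence queries, but asks only $O(mn+m^2\min\{m,n\})$ membership queries. For $n\ge m^{1+\varepsilon}$, its total number of queries is optimal up to a constant factor among learners whose hypotheses have $O(m)$ implications. For $n\ge m^2$, it is optimal among all learners.

## 1 Introduction

A *Horn formula* is a conjunction of implications, each saying that if certain variables are all true, then certain other variables are true, or that a contradiction follows. A *learner* has to identify an unknown Horn formula, the *target*. With a *membership query* it asks whether an assignment satisfies the target. With an *equivalence query* it proposes a hypothesis, and receives either "yes" or an assignment on which hypothesis and target differ.

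Angluin, Frazier and Pitt [AFP92] gave a polynomial time learner, the AFP Algorithm. For a target with $m$ implications and $n$ variables it asks $O(mn)$ equivalence queries and $O(m^2n)$ membership queries. Arias and Balcázar [AB11], and independently Majdoddin [Maj14], showed that its output is a canonical normal form, the basis of Guigues and Duquenne [GD86].

Balcázar [Bal05] asked whether the algorithm becomes more efficient if a negative counterexample may refine several stored examples. Majdoddin [Maj14] proved that this variant, AFP\*, is no better in the worst case. This leaves the question whether any learner is better. Arias, Balcázar and Tîrnăucă [ABT17] state it as open, and their algorithm with the stronger closure queries also has the bound $O(m^2n)$. To our knowledge no smaller bound on the total number of queries has been published. For lower bounds through certificates, see Arias et al. [AFKS06].

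We show that a better learner exists. Section 2 presents it and proves that its hypotheses are in normal form. Section 3 proves the main result, that it asks
$$O\big(mn+m^2\min\{m,n\}\big)$$
queries. For $n\ge 2m$ this improves on both AFP and AFP\* by a factor of order $\min\{m,n/m\}$. Section 4 proves a matching lower bound for $n\ge m^{1+\varepsilon}$.

### 1.1 Preliminaries

Let $V$ be the set of the $n$ variables, let $F$ stand for False, and put $W=V\cup\{F\}$. An assignment is identified with its set $x\subseteq V$ of true variables. We write $x-v$ for $x\setminus\{v\}$ and $\subset$ for proper inclusion. Logarithms have base 2.

An *implication* is $\alpha\to\beta$ with $\alpha\subseteq V$ and $\beta\subseteq W$. An assignment $x$ *violates* it if $\alpha\subseteq x$ and $\beta\not\subseteq x$. The target $H^*$ has at most $m$ implications, where $m,n\ge1$. A Horn clause is one implication, so the upper bounds also hold when $m$ counts clauses. We put $\mu=\min\{m,n\}$.

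An assignment is *positive* if it satisfies $H^*$, and *negative* otherwise. An intersection of positive sets is positive.

## 2 Normal form and the anchored algorithm

**Definition 2.1 (Normal form).** A formula $\bigwedge_i(\alpha_i\to\beta_i)$ is in *normal form* if, for every $i$,

1. $\alpha_i\subset\beta_i$;
2. $\beta_i$ equals $W$ or satisfies the formula;
3. $\alpha_i$ satisfies $\alpha_j\to\beta_j$ for all $j\ne i$.

These are the saturated formulas of [AB11]; compare also [Maj14, Section 2]. Every Horn formula is equivalent to exactly one formula in normal form, up to the order of the implications [GD86, AB11].

Our algorithm keeps the set $P$ of all positive assignments seen in queries of either kind. Let $\langle x\rangle$ be the intersection of all members of $P\cup\{W\}$ that contain $x$. This is a closure operator. The set $\langle x\rangle$ is positive or equal to $W$, and it can only shrink as $P$ grows.

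For $a,x\subseteq V$, we say that $x$ *respects* $a$ if $\langle a\cap x\rangle\subseteq x$.

**Lemma 2.2.**

(a) If $x$ respects $a$, this remains true when $P$ grows or $a$ is replaced by a subset.

(b) If $x$ and $x'$ respect $a$, so does $x\cap x'$. A set $z=\langle w\rangle\ne W$ respects every $a$.

(c) If $x$ respects $a$, then no implication of $H^*$ is violated by both $a$ and $x$.

*Proof.* Parts (a) and (b) follow from monotonicity and from $\langle z\rangle=z$. For (c), let $\alpha\to\beta$ belong to $H^*$, with $\alpha\subseteq a\cap x$. The set $\langle a\cap x\rangle$ lies in $x$, so it is not $W$ and is therefore positive. Hence $\beta\subseteq\langle a\cap x\rangle\subseteq x$. ∎

The AFP Algorithm keeps a list of negative examples. Given a negative counterexample $y$, it scans the list for the first $s\not\subseteq y$ such that $s\cap y$ is negative, and replaces $s$ by $s\cap y$. If there is no such $s$, it appends $y$. AFP\* replaces every such $s$. Either way, a scan can spend about $m$ queries to delete a single variable.

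For monotone formulas one can instead delete variables directly, at one query each [Ang88]. For Horn formulas this meets two difficulties. First, a deletion may make an example violate an implication that belongs to an earlier member of the list. We therefore treat deletions as tentative, and confirm a whole batch of them with one scan. Second, a variable that cannot be deleted now may become deletable later, and testing it repeatedly is too expensive. We therefore keep an older version of each example, its anchor. If such a variable has to be deleted after all, the anchor and the new example violate different implications, and we keep both. This can happen at most $m$ times.

The algorithm keeps a list of $r$ *records*. Record $j$ consists of an *anchor* $a_j$, a *confirmed example* $s_j$, a *tentative example* $t_j$, and a set $K_j$ of *marked* variables. The *fresh record on $x$* has $a=s=t=x$ and $K=\emptyset$.

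**Definition 2.3.** Record $i$ is a *parent* of record $j$ if $i<j$ and $a_i\subseteq s_j$. Put
$$u_j=K_j\ \cup\bigcup_{i\text{ parent of }j}\langle a_i\rangle .$$
Record $j$ is *settled* if $a_j\subseteq\langle u_j\rangle$.

Below, each test of whether a set is positive or negative is a membership query, and a set found positive enters $P$ at once. The sign of a counterexample is known without a query. A *step* is one pass through the main loop.

> **Anchored AFP.** Start with $P=\emptyset$ and an empty list, and repeat the following.
>
> If all records are settled, ask the equivalence query $H=\bigwedge_{j\le r}(u_j\to\langle a_j\rangle)$. On "yes", output $H$ and stop. On a positive counterexample, add it to $P$. On a negative counterexample $y$, call Place$(y,r+1)$.
>
> Otherwise let $j$ be the first unsettled record, and apply the first rule that fits.
>
> **R1.** If $u_j\not\subseteq t_j$, set $t_j\leftarrow s_j$.
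>
> **R2.** If $|s_j\setminus t_j|\ge r$, call Place$(t_j,j)$.
>
> **R3.** If $t_j\ne u_j$, take the first variable $v\in t_j\setminus u_j$.
> - (a) If $s_j-v$ is positive, add $v$ to $K_j$.
> - (b) Else, if $t_j-v$ is negative, set $t_j\leftarrow t_j-v$.
> - (c) Else call Place$(t_j,j)$.
>
> **R4.** Now $t_j=u_j$. Let $z$ be the present value of $\langle u_j\rangle$.
> - (a) If $s_j\cap z$ is positive, call Place$(t_j,j)$.
> - (b) Else, if $a_j\cap z$ is positive, call Split$(j;\,s_j\cap z,\,a_j)$.
> - (c) Else set $a_j\leftarrow a_j\cap z$ and $s_j\leftarrow s_j\cap z$.

> **Place$(y,j)$.** Search for the first $i<j$ such that $a_i\not\subseteq y$ and $a_i\cap y$ is negative.
>
> **C1.** If there is none: when $j=r+1$, append the fresh record on $y$; when $j\le r$, set $s_j\leftarrow y$.
>
> **C2.** Else, if $s_i\cap y$ is positive, call Split$(i;\,s_i,\,a_i\cap y)$.
>
> **C3.** Else, if $K_i\not\subseteq y$, call Split$(i;\,s_i\cap y,\,a_i)$.
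>
> **C4.** Else set both $s_i$ and $t_i$ to $s_i\cap y$.

> **Split$(i;x,x')$.** Replace record $i$ by the fresh records on $x$ and on $x'$, in this order.

In R4 we have $a_j\not\subseteq z$, because record $j$ is unsettled. Thus $z\ne W$, and $z$ is positive.

We shall show that the list has the following properties between steps.

- **(I1)** $K_j\subseteq t_j\subseteq s_j\subseteq a_j$, and $t_j,s_j,a_j$ are negative.
- **(I2)** For $i<j$, both $a_j$ and $s_j$ respect $a_i$.
- **(I3)** For $v\in K_j$, we have $\langle s_j-v\rangle\subseteq a_j$.

Property (I2) adapts the separation of stored examples by positive examples used in [AB11, ABT17]. Computing consequents from $P$ also follows [AB11].

By (I2), a parent $i$ of $j$ has $\langle a_i\rangle=\langle a_i\cap s_j\rangle\subseteq s_j$. So the properties imply
$$u_j\subseteq s_j,\qquad\text{and}\qquad \langle u_j\rangle=\langle a_j\rangle\ \text{ if record $j$ is settled.}\tag{1}$$

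**Lemma 2.4.** Assume (I1)–(I3). If $i<j$, record $i$ is settled, and $u_j\subseteq x\subseteq s_j$, then $x$ satisfies $u_i\to\langle a_i\rangle$.

*Proof.* Suppose $u_i\subseteq x$. Then $u_i\subseteq a_i\cap s_j$, so $a_i\subseteq\langle u_i\rangle\subseteq\langle a_i\cap s_j\rangle\subseteq s_j$. Thus $i$ is a parent of $j$, and $\langle a_i\rangle\subseteq u_j\subseteq x$. ∎

**Lemma 2.5.** Suppose (I1)–(I3) hold at the start of a step that calls Place$(y,j)$. Then $y$ is negative, and the following hold during the search, for every $i<j$.

(a) If $a_i\subseteq y$, then $\langle a_i\rangle\subseteq y$.

(b) If $a_i\not\subseteq y$, there is an $h\le i$ with $K_h\subseteq s_i$ and $K_h\not\subseteq y$.

*Proof.* Growth of $P$ preserves both claims, so we argue at the start of the step. The set $y$ is negative and satisfies $u_i\to\langle a_i\rangle$ for all $i<j$. For a negative counterexample this holds by definition. For $y=t_j$ it follows from (I1) and Lemma 2.4, since the earlier records are settled and R1 did not apply. As $u_i\subseteq a_i$, we get (a).

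We prove (b) by induction on $i$. If $a_i\not\subseteq y$, then $\langle a_i\rangle\not\subseteq y$, so $u_i\not\subseteq y$. If $K_i\not\subseteq y$, take $h=i$. Otherwise some parent $g$ of $i$ has $\langle a_g\rangle\not\subseteq y$, and then $a_g\not\subseteq y$ by (a). Induction gives $h\le g$ with $K_h\not\subseteq y$ and $K_h\subseteq s_g\subseteq a_g\subseteq s_i$. ∎

**Lemma 2.6 (Properties of the list).** (I1)–(I3) hold after every step, and $r\le m$.

*Proof.* The properties hold for the empty list and are preserved when $P$ grows. By Lemma 2.2(a), Split$(i;x,x')$ preserves them provided that

> (∗) $x$ and $x'$ are negative subsets of $a_i$, both respect every $a_h$ with $h<i$, and $x'$ respects $x$.

We now check each operation, using Lemma 2.2(b) for intersections.

Rules R1 and R3(b) change only $t_j$. They leave it negative and between $K_j$ and $s_j$, since in R3 we have $v\notin u_j\supseteq K_j$. In R3(a) we have $v\in t_j$ and $s_j-v\in P$, which gives (I1) and (I3).

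In R4(b), the set $s_j\cap z$ is negative and respects the earlier anchors. Also $a_j\cap z\in P$, so $\langle s_j\cap z\rangle\subseteq a_j$. This gives (∗).

In R4(c), both new sets are negative, contain $t_j$ and respect the earlier anchors. Later records respect the new anchor by Lemma 2.2(a). For $v\in K_j$ we have $\langle(s_j\cap z)-v\rangle\subseteq a_j\cap z$, which gives (I3).

Consider Place$(y,j)$. If the search passes over record $h$, then either $a_h\cap y\in P$, or $a_h\subseteq y$ and Lemma 2.5(a) applies. In both cases $y$ respects $a_h$.

- In C1, $y$ respects all anchors before position $j$. So it can be appended, or, when $y=t_j$, it can replace $s_j$. Shrinking $s_j$ preserves (I3).
- In C2, the two sets are negative and respect the earlier anchors. Their intersection $s_i\cap y$ is in $P$, so (∗) holds.
- In C3, the two sets are again negative and respect the earlier anchors. Take $v\in K_i\setminus y$. By (I3), $\langle s_i\cap y\rangle\subseteq\langle s_i-v\rangle\subseteq a_i$, so (∗) holds.
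- In C4, $s_i\cap y$ is negative, contains $K_i$ and respects the earlier anchors. Shrinking $s_i$ preserves (I3).

Finally, every anchor violates an implication of $H^*$. By (I2) and Lemma 2.2(c), no two anchors violate the same one. Hence $r\le m$. ∎

**Theorem 2.7.** Every hypothesis $H$ of Anchored AFP has at most $m$ implications, is satisfied by all current members of $P$, and is in normal form.

*Proof.* The size bound is Lemma 2.6. By (1), the implications of $H$ are $u_j\to\langle u_j\rangle$. So the members of $P$ and their intersections satisfy $H$, which also gives condition 2 of Definition 2.1. Since $a_j$ is negative, $u_j\subseteq a_j\subset\langle a_j\rangle$. This is condition 1.

For condition 3, let $i<j$. By Lemma 2.4, $u_j$ satisfies the $i$th implication. If $u_j\subseteq u_i$ held, then $u_j\subseteq a_i\cap a_j$, and (I2) would give $\langle a_j\rangle=\langle u_j\rangle\subseteq a_j$, which is false. So $u_i$ satisfies the $j$th implication. ∎

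## 3 Fewer queries than AFP and AFP\*

A record keeps its identity when its position in the list changes, whereas Split destroys one record and creates two. Each append or split increases $r$ by one. So there are at most $m$ of these events, and at most $2m$ records are ever created. Two records never change their relative order, and there are fewer than $2m^2$ pairs of records.

During the life of a record, the sets $a_j$, $\langle a_j\rangle$ and $s_j$ only shrink, and $K_j$ only grows.

We first bound the scans that neither lengthen the list nor confirm a full batch.

**Lemma 3.1.** Case C4 occurs at most $2m\mu$ times. At most $4m\mu$ calls from R3(c) or R4(a) end in C1.

*Proof.* Suppose C4 is applied to record $i$. Lemma 2.5(b) gives a record $h$ such that $K_h\subseteq s_i$ holds before the step and fails after it. Here $h<i$, since $K_i\subseteq y$. As $K_h$ only grows and $s_i$ only shrinks, the same pair of records cannot occur twice. So C4 occurs at most $2m^2$ times.

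Now suppose a call from R3(c) or R4(a) ends in C1, so that $t_j$ replaces $s_j$. We claim that some antecedent or consequent of $H^*$ is contained in the old $s_j$ but not in $t_j$.

- In R3(c), $s_j-v$ violates some $\alpha\to\beta$ of $H^*$. Its subset $t_j-v$ is positive and does not contain $\beta$, so it does not contain $\alpha$. Since $v\notin\alpha$, we get $\alpha\not\subseteq t_j$, while $\alpha\subseteq s_j$.
- In R4(a), $t_j$ violates some $\alpha\to\beta$ of $H^*$. The positive set $s_j\cap z$ contains $t_j$, hence $\alpha$, hence $\beta$. So $\beta\subseteq s_j$ and $\beta\not\subseteq t_j$.

There are at most $2m$ antecedents and consequents, and each is lost at most once by each record. So there are at most $4m^2$ such calls.

Every event of either kind strictly shrinks a confirmed example, so each of the two counts is also at most $2mn$. ∎

Next we bound how often tentative deletions are discarded by R1.

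**Lemma 3.2.** A record that has ceased to be a parent of another never becomes its parent again. Rule R1 is applied at most $2m^2$ times.

*Proof.* Suppose $g$ ceases to be a parent of $j$ while both records exist. Then $s_j$ has shrunk. In C1 and R4(c), the new $s_j$ contains the old $u_j$, and hence $a_g$. So the change was C4 applied to record $j$, with a set $y$ such that $a_g\not\subseteq y$. The search passed over $g$, so $p=a_g\cap y$ is positive. From then on $s_j\subseteq y$.

An anchor changes only in R4(c). So each later anchor of $g$ has the form $a'=a_g\cap z_1\cap\dots\cap z_l$, with $l\ge0$ and $z_1,\dots,z_l$ positive. If $a'\subseteq y$, then $a'=p\cap z_1\cap\dots\cap z_l$ is positive, contrary to (I1). This proves the first claim.

When record $j$ is created, and after each application of R1 to it, we have $u_j\subseteq t_j$ by (1). Newly marked variables lie in $t_j$, and the closures of anchors only shrink. The set $t_j$ loses variables only in R3(b), where the variable is outside $u_j$, and in C4, after which $t_j=s_j\supseteq u_j$. Therefore $u_j\subseteq t_j$ can become false only when $j$ gains a parent. By the first claim, this happens at most once for each pair of records. ∎

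**Theorem 3.3 (Main theorem).** Without knowing $m$, and for every choice of counterexamples, Anchored AFP outputs the normal form of the target in polynomial time. It asks $O(mn)$ equivalence queries and
$$O\big(mn+m^2\min\{m,n\}\big)$$
membership queries.

*Proof.* The hypothesis is determined by the list of records together with the sets $a_j$, $s_j$, $K_j$ and $\langle a_j\rangle$. These data change at most $m+2m(4n+1)$ times. They change between any two consecutive equivalence queries. Indeed, a negative counterexample causes an append, a split, or a strict shrinking in C4. A positive counterexample violates the present hypothesis and, by Theorem 2.7, satisfies the next one. So there are $O(mn)$ equivalence queries.

A step that receives "yes" or a positive counterexample asks no membership query. Every other step belongs to one of the following five groups.

1. *Steps that append or split, and steps counted in Lemma 3.1.* There are at most $m+6m\mu$ of them. Each asks at most $m+3$ membership queries.

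2. *Applications of R2 that end in C1.* Each asks at most $j-1<r$ queries and deletes at least $r\ge1$ variables from $s_j$. So there are at most $2mn$ such steps, with at most $2mn$ queries in all.

3. *Applications of R3(a) or R4(c).* Each enlarges $K_j$ or strictly shrinks $a_j$. So there are at most $4mn$ of them, with at most two queries each.

4. *Applications of R1.* There are at most $2m^2$ by Lemma 3.2, and they ask no queries.

5. *Applications of R3(b).* Each asks two queries and decreases $|t_j|$ by one. The number $|s_j\setminus t_j|$ increases only in R3(b), which requires $|s_j\setminus t_j|<r\le m$. Hence $|s_j\setminus t_j|\le\mu$ at all times. The size of $t_j$ starts at no more than $n$. It increases only in R1 and C4, each time by at most $\mu$, and these occur at most $4m^2$ times in all. So R3(b) is applied at most $2mn+4m^2\mu$ times.

Thus both the number of steps and the number of membership queries are $O(mn+m^2\mu)$. In particular $P$ has polynomial size, and each step takes polynomial time. The algorithm can stop only on the answer "yes". So its output is equivalent to $H^*$, and it is in normal form by Theorem 2.7. ∎

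The gain does not come from a loose analysis of AFP. The next example follows the idea of [Maj14, Section 3], where the counterexamples shed irrelevant variables one at a time. We arrange that the queries are distinct, so that storing answers does not help.

**Theorem 3.4.** For $2\le m\le n$, there are a target and a sequence of counterexamples on which both AFP and AFP\* ask at least $\binom m2(n-m+1)$ distinct membership queries.

*Proof.* Let $X=\{v_1,\dots,v_m\}\subseteq V$ and $H^*=\bigwedge_i\big((X-v_i)\to F\big)$. Fix a chain $V\setminus X=Y_0\supset Y_1\supset\dots\supset Y_{n-m}=\emptyset$. In round $l=0,\dots,n-m$, give the counterexamples $y_{i,l}=(X-v_i)\cup Y_l$ for $i=1,\dots,m$.

Inductively, when $y_{i,l}$ is given, the $h$th stored example is $y_{h,l}$ for $h<i$. For $h\ge i$ it is $y_{h,l-1}$, or absent if $l=0$. The set $y_{i,l}$ contains none of these, so it is a negative counterexample. Its intersection with the $h$th stored example, for $h\ne i$, is the positive set $(X\setminus\{v_h,v_i\})\cup Y_l$. So both algorithms only append or refine the $i$th example. Both query these intersections for all $h<i$ and all $l$, and these sets are distinct. ∎

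## 4 Lower bounds for other learners

In this section a learner may be randomized, may know $m$ and $n$, and has unlimited time. It *uses $Q$ queries* if, for every target and every choice of counterexamples, it asks at most $Q$ queries in total and is correct with probability at least $1/2$. It is *$h$-bounded* if its hypotheses, including the output, are Horn formulas with at most $h$ implications. Anchored AFP is $m$-bounded.

In both lemmas below, the target is drawn uniformly from a finite family and the counterexamples are chosen by a fixed rule. By averaging over the random bits, it suffices to bound the success probability of a deterministic learner.

The first lemma is the standard bound through the VC dimension; compare [MT92, AFKS06]. We include a proof that covers randomized learners.

**Lemma 4.1.** If $m\ge2$ and $n\ge4\lceil\log m\rceil$, then every learner, with arbitrary hypotheses, uses more than $mn/20$ queries.

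*Proof.* Take $\lceil\log m\rceil$ disjoint pairs of variables, and distinct sets $A_1,\dots,A_m$ that each consist of one variable from every pair. Let $R$ be the set of the variables outside the pairs, and let $d=m|R|\ge mn/2$. Consider the $2^d$ targets $\bigwedge_i(A_i\cup S_i\to F)$ with $S_i\subseteq R$. For $v\in R$, the point $A_i\cup(R-v)$ is positive exactly when $v\in S_i$. So the targets are inequivalent, and the labels of these $d$ points determine the target.

We answer the learner by asking yes/no questions about the target. A membership query takes one question. If a hypothesis errs on one of the $d$ points that has already been inspected, we return the first such point. Otherwise we inspect new points in a fixed order, asking whether the hypothesis errs there, until it does, and we return that point. If the points run out, the target is known and no more questions are needed.

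The output is thus determined by a string of at most $d+Q$ answers, of which at most $Q$ are "yes". For $Q\le d/10$, the number of possible outputs is at most
$$\sum_{i\le Q}\binom{d+Q}{i}\le 10^{Q}(1.1)^{d+Q}\le\big(10\cdot1.1^{11}\big)^{d/10}<2^{d/2}.$$
So the success probability is less than $2^{-d/2}\le1/2$. ∎

The second lemma makes the learner sort objects into classes by equality tests. Devanny, Goodrich and Jetviroj [DGJ16] prove a lower bound of the same order for that sorting problem. The pigeonhole step is the one behind the Horn certificates of [AFKS06].

**Lemma 4.2.** Let $k,\ell,q,M$ be positive integers with $k$ even, $q^\ell\ge M\ge200$, $k\ell q\le n$ and $k\ell+M\le m$. Put $N=kM/2$. Then every $N$-bounded learner uses at least $NM/100$ queries.

*Proof.* Take $k$ disjoint *blocks* of variables, each divided into $\ell$ *groups* of size $q$. In each block choose $M$ distinct sets that consist of one variable from each of its groups. Let $\mathcal D$ be the family of all $2N$ chosen sets. A *colouring* is a map $\chi:\mathcal D\to\{1,\dots,M\}$ that is bijective on the sets of each block. Its target consists of the $k\ell+M$ implications
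$$G\to B\quad\text{for each group $G$ of each block $B$},$$
$$\Big(V\setminus\bigcup_{\chi(D)=c}D\Big)\to F\quad\text{for each colour $c$}.$$

An assignment $x$ satisfies the implications of the first kind exactly when, in each block, $V\setminus x$ meets either no group or every group. Such an $x$ is negative exactly when $V\setminus x$ is the union of a possibly empty subfamily of $\mathcal D$ of one colour. In particular, $V\setminus D$ is negative for all $D\in\mathcal D$, and $V\setminus(D\cup D')$ is positive whenever $\chi(D)\ne\chi(D')$.

We answer the learner by making *comparisons* "is $\chi(D)=\chi(D')$?". We keep a partition of $\mathcal D$ into parts known to have one colour, starting from $2N$ singletons. We compare only members of different parts, and merge the two parts on the answer "equal". The simulation stops at the $N$th merge, and later counterexamples may be arbitrary. Until it stops there are more than $N$ parts.

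If the answer to a membership query $x$ depends on $\chi$, then $V\setminus x$ is a union of members of $\mathcal D$ from distinct blocks. We compare these members until two are unequal, in which case $x$ is positive, or until all lie in one part, in which case $x$ is negative.

For an equivalence query $H$, if some $V\setminus D$ satisfies $H$, we return it. Otherwise we choose one member of each part. Since $H$ has at most $N$ implications, there are two chosen members $D,D'$ such that $V\setminus D$ and $V\setminus D'$ violate the same implication of $H$. Their intersection $V\setminus(D\cup D')$ violates it too. We compare $D$ and $D'$. If they are unequal, we return this intersection as a positive counterexample. If they are equal, we merge and repeat.

Treat the output as one more equivalence query. A correct output has no counterexample, so a successful run reaches the $N$th merge. Each query causes at most one answer "unequal". So this merge comes within $L=N+Q+1$ comparisons, and there are at most $\binom LN$ sequences of answers leading to it.

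Each such sequence determines a partition into $N$ parts, each of one colour, and so is consistent with at most $M^N$ colourings. There are $(M!)^k\ge(M/e)^{2N}$ colourings in all. Hence the success probability is at most
$$\Big(\frac{eL}{N}\Big)^N M^N\Big(\frac eM\Big)^{2N}=\Big(\frac{e^3L}{NM}\Big)^N .$$
If $Q<NM/100$, then $L\le NM/50$, and this probability is below $1/2$. ∎

**Theorem 4.3.** Let $C\ge1$, $m\ge2$ and $\min\{m,n\}\ge432\,C\log m$. Every $Cm$-bounded learner uses
$$\Omega\Big(mn+m^2\min\{m,n\}\,\frac{\log(2+n/m)}{\log m}\Big)$$
queries.

*Proof.* Lemma 4.1 gives the first term. Put $\lambda=\log(2+n/m)/\log m$. If $n>m^2$, then $2+n/m\le3m\cdot(n/m^2)$, so $\lambda\le2+n/m^2\le3n/m^2$. In this case the second term is at most $3mn$.

Let $n\le m^2$, and choose
$$q=2+\lfloor n/m\rfloor,\qquad \ell=\Big\lceil\frac{\log m}{\log q}\Big\rceil,\qquad M=\lfloor m/2\rfloor,\qquad k=2\Big\lfloor\frac{n}{4q\ell}\Big\rfloor .$$
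Then $q^\ell\ge M\ge200$, $k\ell q\le n$, and $k\ell\le n/(2q)\le m/2$.

From $q\le m^2$ and $q^2\ge2+n/m$ we get $\ell\le3\log m/\log q\le6/\lambda$. Also $n/q\ge\mu/3$ and $\lambda\ge1/\log m$. Therefore
$$\frac n{4q\ell}\ge\frac{\mu\lambda}{72}\ge6C,$$
and so $k\ge\mu\lambda/72\ge 6C$. It follows that $N=kM/2\ge km/6\ge Cm$. Lemma 4.2 now gives the bound $NM/100=\Omega(m^2\mu\lambda)$. ∎

**Theorem 4.4 (Optimality).** Fix $\varepsilon>0$ and $C\ge1$. For all sufficiently large $m$ and all $n\ge m^{1+\varepsilon}$, the least number of queries used by a $Cm$-bounded learner is
$$\Theta(mn+m^3).$$
For $n\ge m^2$ it is $\Theta(mn)$, even if arbitrary hypotheses are allowed. Anchored AFP attains both bounds.

*Proof.* Here $\min\{m,n\}=m$ and $\log(2+n/m)\ge\varepsilon\log m$. The upper bounds follow from Theorems 2.7 and 3.3, and the lower bounds from Theorem 4.3 and Lemma 4.1. ∎

In the rest of the range of Theorem 4.3, the upper and lower bounds differ by a factor of at most $O(\log m)$, which we have not removed. For $n=O(m)$ our upper bound has the same order as that of AFP. The improvement concerns the number of queries; of the running time we claim only that it is polynomial.
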